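\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\calls}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}

\title{Lower Bounds for Generalized\\ Singular Value Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal operator of a convex increasing function $f$ of the nuclear norm can be evaluated by a singular value decomposition followed by a binary search over scalar equations. We show how far each stage can be shortened. If $f$ is accessed only through scalar equations, the best deterministic search on matrices of rank at most $r$ solves exactly $\lceil\log_3 r\rceil+1$ of them in the worst case. For a relative error $\eps$ that is polynomially small in $r$, this drops to $\sqrt{2\log_3(1/\eps)}+\log_3\ln r\pm O(1)$. If the matrix has arbitrary size and Frobenius norm at most one, and is accessed only through matrix--vector products, we give upper and lower bounds for a general $f$ and small Frobenius error $\eps$. They match up to a logarithm and a constant factor in $\eps$. Ignoring the logarithm, the squared nuclear norm takes $\eps^{-6/5}$ products, and projection onto the unit nuclear norm ball takes $\eps^{-12/5}$.
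\end{abstract}

\section{Problem, Notation and Background}

Proximal gradient methods and ADMM evaluate the proximal operator of a regularizer at every iteration (\cite{parikh}), so a lower bound on the cost of that operator limits how cheap an iteration can be. We study this cost for the operator
\begin{equation}\label{prob}
X^*=\Hc_\tau(Y)=\arg\min_X\Phi(X),\qquad \Phi(X)=\tau f(\|X\|_*)+\tfrac12\|X-Y\|_F^2 .
\end{equation}
Here $Y\in\R^{n_1\times n_2}$, $\tau>0$, and $f:\R\to\R\cup\{+\infty\}$ is closed, convex, non-decreasing and finite at $0$. The choices $f(x)=x$, $x^2$ and $e^x$ come from matrix completion (\cite{cai}), dropout (\cite{cavazza}) and tensor recovery (\cite{zhang14}). The indicator function of $(-\infty,R]$ gives projection onto a nuclear norm ball.

Let $Y=U\,\mathrm{diag}(\sigma_i)V^\top$ be a singular value decomposition (SVD), with $\sigma_1\ge\dots\ge\sigma_r>0$, and put $\sigma_i=0$ for $i>r$. Soft thresholding is the map $\D_t(Y)=U\,\mathrm{diag}((\sigma_i-t)_+)V^\top$.

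\begin{lem}[\cite{cai}]\label{cai}
For $t\ge0$, the matrix $\D_t(Y)$ minimizes $t\|X\|_*+\frac12\|X-Y\|_F^2$.
\end{lem}

\cite{zhouma} showed that soft thresholding also solves \eqref{prob} for differentiable $f$ with increasing derivative and $f'(0)\le1$. They compute the SVD and then find the threshold by a binary search, which solves about $\log_2r$ of the equations
\begin{equation}\label{zm}
f'(\sigma_1+\dots+\sigma_j-jt)=t/\tau,\qquad 1\le j\le r .
\end{equation}
We ask how much of either stage is necessary.

For the search, we count \emph{scalar calls}. A call takes $a\in\R$ and $\lambda>0$ and returns $\mathrm{prox}_{\lambda\tau f}(a)$. Solving \eqref{zm} is the call with $a=\sigma_1+\dots+\sigma_j$ and $\lambda=j$. The algorithm knows $Y$ and $\tau$, and it learns about $f$ only through calls. Let $\calls(r,\eps)$ be the least worst-case number of calls with which a deterministic algorithm returns $\hat X$ satisfying $\|\hat X-X^*\|_*\le\eps\|Y\|_*$, for all $f$, $\tau$ and all $Y$ of rank at most $r$. Classical results on optimal root finding concern point evaluations: see \cite{sikorski} for the optimality of bisection, and \cite{gross} for convex functions. Scalar calls behave differently. Theorem~\ref{scalar} shows that $\calls(r,0)=\lceil\log_3r\rceil+1$. In a range that includes polynomially small $\eps$, it also shows that the number of correct digits grows quadratically with the number of calls, and it determines that number up to an additive constant.

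For the SVD, we count \emph{products} $v\mapsto Yv$ and $u\mapsto Y^\top u$. Now $f$ and $\tau$ are known, and $Y$ is an unknown matrix of arbitrary size with $\|Y\|_F\le1$. The algorithm may be adaptive and randomized, and the error is $\|\hat X-X^*\|_F$. In both models arithmetic is exact and all other computation is free. Theorem~\ref{matvec} shows that the number of products is governed, up to a logarithm, by the root of a single scalar equation in $f$.

Several methods already avoid the full SVD. For $f(x)=x$ one can use a randomized SVD (\cite{oh}) or polar decompositions (\cite{becker}). For projection onto the unit ball, the Frank--Wolfe method with Lanczos steps (\cite{jaggi}) uses $\tilde O(\eps^{-3})$ products, and Theorem~\ref{matvec} shows that the right exponent is $12/5$. Lower bounds on products are known for principal components (\cite{simchowitz}), regression (\cite{braverman}) and low-rank approximation (\cite{zhang26}). We know of none that covers \eqref{prob} for a general $f$, where the rank and the threshold are both determined by the input.

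The tools for Theorem~\ref{matvec} come from this literature. Lemma~\ref{ritz} is a dimension-free variant of the block Krylov bound of \cite{musco}. Combining a wide, shallow Krylov space with a narrow, deep one is an idea of \cite{bakshi}. Lemma~\ref{overlap} uses the Wishart conditioning argument of \cite{braverman} to bound the overlap of the queries with a hidden subspace; such overlap bounds also underlie \cite{simchowitz} and \cite{zhang26}.

\section{Main Results}

Both results use the same planar picture. For $Y\ne0$ define
$$\Gamma=\{(s,t):t\in\tau\,\partial f(s)\},\qquad \theta(s)=\max_{1\le j\le r}\frac{\sigma_1+\dots+\sigma_j-s}{j}.$$
The curve $\Gamma$ depends only on $\tau f$. It lies in $\{t\ge0\}$ and is monotone: if $(s,t),(s',t')\in\Gamma$ and $s<s'$, then $t\le t'$. The function $\theta$ depends only on $Y$. It is convex and has at most $r$ affine pieces, with slopes in $[-1,-1/r]$. On $[0,\|Y\|_*]$ it falls from $\sigma_1$ to $0$ and is the inverse of $t\mapsto\sum_i(\sigma_i-t)_+$. Consequently
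\begin{equation}\label{iso}
\|\D_{\theta(s)}(Y)-\D_{\theta(s')}(Y)\|_*=|s-s'|\qquad\text{for }s,s'\in[0,\|Y\|_*].
\end{equation}
We first restate the characterization of \cite{zhouma} in a form that allows non-smooth $f$.

\begin{lem}\label{cross}
The graph of $\theta$ meets $\Gamma$ in exactly one point $(s^*,t^*)$. Moreover $X^*=\D_{t^*}(Y)$ and $\|X^*\|_*=(s^*)_+$.
\end{lem}

\begin{proof}
The inclusion $\theta(s)\in\tau\partial f(s)$ is the optimality condition for the strongly convex function $\tau f(s)-\int_0^s\theta$, so it has one solution. Since $t^*\ge0$, we have $s^*\le\|Y\|_*$ and $\|\D_{t^*}(Y)\|_*=(s^*)_+$. The convex function $\tau f(s)-t^*s$ is minimized over $\R$ at $s^*$, and hence over $[0,\infty)$ at $(s^*)_+$. Together with Lemma~\ref{cai}, this shows that $\D_{t^*}(Y)$ minimizes both brackets in
\[
\Phi(X)=\big[\tau f(\|X\|_*)-t^*\|X\|_*\big]+\big[t^*\|X\|_*+\tfrac12\|X-Y\|_F^2\big].\qedhere
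\]
\end{proof}

A call returns the abscissa at which the line $\ell(s)=(a-s)/\lambda$ meets $\Gamma$. We therefore identify calls with strictly decreasing lines. The equations \eqref{zm} use only supporting lines of $\theta$. The next lemma shows that a chord makes two comparisons at once and also estimates $s^*$.

\begin{lem}\label{call}
Suppose that the call $\ell$ has slope $-\mu$ and returns $x$. If $\ell(u)=\theta(u)$, then $s^*-u$ and $x-u$ have the same sign. Furthermore, $|x-s^*|\le|\ell(s^*)-\theta(s^*)|/\mu$.
\end{lem}

\begin{proof}
Both claims are trivial if $x=s^*$. Suppose $x<s^*$; the other case is symmetric. Monotonicity of $\Gamma$ gives $\ell(x)\le\theta(s^*)$, so $\mu(s^*-x)=\ell(x)-\ell(s^*)\le\theta(s^*)-\ell(s^*)$. If the signs differed, then $x\le u\le s^*$. This would give $\ell(x)\ge\ell(u)=\theta(u)\ge\theta(s^*)$ with at least one strict inequality, a contradiction.
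\end{proof}

For an interval $I$, let $\Lambda(I)$ be the logarithm of the ratio of the largest to the smallest value of $|\theta'|$ in its interior. Since $|\theta'|$ is monotone, $I$ splits into three consecutive intervals, possibly degenerate, each with $\Lambda$ at most $\Lambda(I)/3$. Algorithm~\ref{alg} calls the chord through the two splitting points.

\begin{algorithm}[tb]
\caption{Chord Search for the Threshold}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} the SVD of $Y$, an accuracy $\eps\in(0,1)$
\STATE Call a line through $(0,\sigma_1)$. If the answer is at most $0$, return $\hat X=0$.
\STATE $I=[\alpha,\beta]\leftarrow[0,\|Y\|_*]$
\WHILE{$|I|>\eps\|Y\|_*$}
\STATE Choose $u\le v$ that split $I$ into three intervals, each with $\Lambda$ at most $\Lambda(I)/3$.
\STATE Call the line through $(u,\theta(u))$ and $(v,\theta(v))$. If $u=v$, use any slope of $\theta$ inside $I$.
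\STATE Let $x$ be the answer, and let $\delta=(e^{\Lambda(I)}-1)|I|$.
\STATE Let $I'$ be $[\alpha,u]$ if $x\le u$, $[u,v]$ if $u<x\le v$, and $[v,\beta]$ if $x>v$.
\STATE $I=[\alpha,\beta]\leftarrow I'\cap[x-\delta,x+\delta]$
\ENDWHILE
\STATE Return $\hat X=\D_{\theta(\alpha)}(Y)$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{upper}
Let $r\ge3$ and $E=\sqrt{2\log_3(1/\eps)}$. On matrices of rank at most $r$, Algorithm~\ref{alg} makes at most $E+\log_3\ln r+5$ calls and returns $\hat X$ with $\|\hat X-X^*\|_*\le\eps\|Y\|_*$.
\end{lem}

\begin{proof}
By Lemma~\ref{call}, the first call decides whether $s^*\le0$, that is, whether $X^*=0$. Suppose $s^*\in I$ at the start of an iteration. The same lemma gives $s^*\in I'$. The slope $-\mu$ of the called line $\ell$ lies between the extreme slopes of $\theta$ on $I$, so $|\theta'+\mu|\le(e^{\Lambda(I)}-1)\mu$ there. Since $\ell(u)=\theta(u)$, we get $|\ell(s^*)-\theta(s^*)|\le\mu\delta$, and hence $|x-s^*|\le\delta$. Thus $s^*$ stays in $I$, and the error bound follows from \eqref{iso}.

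Initially $\Lambda(I)\le\ln r$, and every iteration divides it by at least $3$. After $\lceil\log_3\ln r\rceil+2$ iterations it is at most $1/9$. The $i$-th iteration after these starts with $\Lambda(I)\le3^{-i-1}$, so it multiplies $|I|$ by at most $2(e^{\Lambda(I)}-1)\le3\Lambda(I)\le3^{-i}$. Therefore $\lceil E\rceil$ further iterations multiply $|I|$ by at most $3^{-E^2/2}=\eps$.
\end{proof}

To show that this cannot be improved, we place the kinks of $\theta$ in a Cantor-like set whose intervals shrink faster at each level.

\begin{defn}\label{hard}
Fix an integer $k\ge0$ and a real $\Lambda>0$. Put $M=3^k$, $h_0=1/2$, and
$$\rho_i=e^{-\Lambda/3^i},\qquad h_i=h_{i-1}(1-\rho_i)/15\qquad(1\le i\le k).$$
Build a ternary tree of intervals of depth $k$ with root $[1/4,3/4]$. An interval at depth $i-1$ has three equally spaced children of length $h_i$, the outer two at distance $h_i$ from its ends. Let $c_1<\dots<c_M$ be the midpoints of the leaves. Let $j_0=1$ and $j_m=\lceil e^{\Lambda/M}j_{m-1}\rceil$. Let $\theta$ be the continuous piecewise affine function with kinks $c_1,\dots,c_M$, successive slopes $-1/j_0,\dots,-1/j_M$, and $\theta(1)=0$. The box of an interval $I$ is $I\times\theta(I)$.
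\end{defn}

This $\theta$ belongs to the diagonal matrix $Y_{k,\Lambda}$ that has the singular value $\theta(0)$ once and $\theta(c_m)$ with multiplicity $j_m-j_{m-1}$. Its nuclear norm is $1$. Since $j_m\le e^{\Lambda/M}j_{m-1}+1$, its rank satisfies
\begin{equation}\label{rank}
j_M\le(3^k+1)e^\Lambda .
\end{equation}

\begin{lem}\label{stab}
No decreasing line meets the boxes of three sibling intervals.
\end{lem}

\begin{proof}
Let the siblings be $[a_l,a_l+w]$ for $l=1,2,3$, at depth $i$, so that $w=h_i$. The two gaps between them have length $D=(h_{i-1}-5w)/2\ge h_{i-1}/3$, whence $w/D\le(1-\rho_i)/5$. The function $\theta$ is affine on each gap. Let $-p$ be its slope on the first. The middle sibling contains $3^{k-i}$ kinks, so the slope on the second gap has magnitude at most $\rho_ip$.

Suppose that $\ell$, of slope $-\mu$, meets all three boxes. Then $\ell(a_l)\ge\theta(a_l+w)$ and $\ell(a_l+w)\le\theta(a_l)$ for each $l$. Hence
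\begin{align*}
\mu(D+2w)&=\ell(a_1)-\ell(a_2+w)\ge\theta(a_1+w)-\theta(a_2)=pD,\\
\mu D&=\ell(a_2+w)-\ell(a_3)\le\theta(a_2)-\theta(a_3+w)\le\rho_ipD+2pw .
\end{align*}
These give $1-2w/D\le\mu/p\le\rho_i+2w/D$. So $w/D\ge(1-\rho_i)/4$, a contradiction.
\end{proof}

\begin{thm}\label{scalar}
\begin{enumerate}
\item[(a)] For every $r\ge1$, $\calls(r,0)=\lceil\log_3r\rceil+1$.
\item[(b)] Let $r\ge3$, $0<\eps<1$ and $E=\sqrt{2\log_3(1/\eps)}$. If $\log_3\ln r\le E\le\frac14\log_3r$, then
$$-28\le\calls(r,\eps)-(E+\log_3\ln r)\le5 .$$
In this range, a randomized algorithm with success probability $2/3$ needs at least $\frac14(E+\log_3\ln r)-O(1)$ calls in the worst case.
\end{enumerate}
The lower bounds hold even for $\tau=1$ and differentiable $f$ with $f'$ positive and strictly increasing and $f'(0)\le1$.
\end{thm}

For any fixed $c>0$, the range in (b) contains $\eps=r^{-c}$ for all large $r$.

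\begin{proof}
The upper bound in (b) is Lemma~\ref{upper}. For (a), suppose that $s^*$ is known to lie in one of at most $3^k$ consecutive pieces of $\theta$. Two kinks split these into three groups of at most $3^{k-1}$ pieces. By Lemma~\ref{call}, one line through both kinks identifies a group containing $s^*$. After $\lceil\log_3r\rceil$ calls a single piece remains, and calling its line returns $s^*$.

For the lower bounds, take $Y=Y_{k,\Lambda}$ and $\tau=1$. For each $\xi$ in the interior of a leaf we define a penalty $f_\xi$. Over the root interval, the graph of $f_\xi'$ is a polygonal path. It runs through the lower left corners of the boxes from the root down to that leaf, then through $(\xi,\theta(\xi))$, and then through the upper right corners from the leaf back to the root. The boxes are strictly nested, so $f_\xi'$ is strictly increasing. Outside the root interval, use a continuous, positive, strictly increasing extension that does not depend on $\xi$. Then $f'_\xi(0)\le\theta(3/4)\le1$, and Lemma~\ref{cross} gives $\|X^*\|_*=\xi$.

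For all $\xi$ in a given tree interval $I$, the graphs of $f'_\xi$ agree outside the box of $I$. So a line that misses this box gets the same answer for all of them. An adversary starts at the root and, at each call, moves to a child whose box the line misses. Lemma~\ref{stab} says that there is one. After $k$ calls, every $\xi$ in the interior of some leaf is consistent with all the answers. Therefore
\begin{equation}\label{adv}
\text{more than $k$ calls are needed on $Y_{k,\Lambda}$ whenever $h_k>2\eps$.}
\end{equation}

When $\eps=0$, the adversary survives one more call. The leaf contains a kink, so the next line differs from $\theta$ at some interior point, and it misses the box of a small interval around that point. Append this box to the nested sequence. All $\xi$ inside the small interval remain consistent, so $k+2$ calls are needed. For $r\ge2$, take $k=\lceil\log_3r\rceil-1$, so that $3^k+1\le r$. The rank is an integer, so by \eqref{rank} it is at most $r$ once $\Lambda$ is small enough. For $r=1$, one call is clearly needed. This proves (a).

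The lower bound in (b) is trivial if $E<14$. Otherwise put
$$k_0=\lfloor\log_3(\tfrac12\ln r)\rfloor,\qquad \Lambda=3^{k_0},\qquad m=\lfloor E\rfloor-14,\qquad k=k_0+m .$$
Then $0\le k_0\le E$ and $k\le2E-14$. By \eqref{rank}, the rank is at most $3^{2E}\sqrt r\le r$. Since $1-e^{-y}\ge\frac12\min(1,y)$, we have $h_k\ge\frac12\,30^{-k}\,3^{-m(m+1)/2}$. Using $\log_330<3.1$ and $m(m+1)\le E(E-13)$, we obtain
$$\log_3(2/h_k)\le\log_34+6.2E+\tfrac12E(E-13)<\tfrac12E^2=\log_3(1/\eps).$$
By \eqref{adv}, $\calls(r,\eps)\ge k+1\ge E+\log_3\ln r-16$.

For a randomized algorithm, fix its coins and choose a uniformly random leaf. Let $\xi$ be a random one of two interior points of that leaf that are more than $2\eps$ apart. Reveal the path to the leaf one level at a time, and keep the current call pending until its line misses the newly revealed box. At that moment its answer is determined, and the next call becomes pending. By Lemma~\ref{stab}, each level resolves the pending call with conditional probability at least $1/3$. If there are at most $k/4$ calls, the Azuma--Hoeffding inequality shows that all are resolved with probability at least $1-e^{-k/72}$. In that event the output is the same for both choices of $\xi$. The success probability is thus at most $\frac12+\frac12e^{-k/72}$, which is below $2/3$ for $k\ge80$.
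\end{proof}

We now turn to the cost of the SVD. The algorithm will build an orthogonal projector $P$ on $\R^{n_2}$ and return $\hat X=\Hc_\tau(YP)$. Write $\hat\sigma_i\le\sigma_i$ for the singular values of $YP$. The next lemma shows that only the leading ones need to be accurate, whatever $f$ is.

\begin{lem}\label{stable}
Let $X^*$ have rank $j^*\ge1$, and let $k\ge1$. Suppose that $P$ has rank at least $\min(k,j^*)$ and that $\hat\sigma_i\ge\sigma_i-\Delta$ for all $i\le\min(k,j^*)$. Then
$$\tfrac12\|\hat X-X^*\|_F^2\le\Phi(\hat X)-\Phi(X^*)\le\Delta s^*+\frac{(s^*)^2}{2k},$$
and the last term can be dropped if $j^*\le k$.
\end{lem}

\begin{proof}
The first inequality is strong convexity. For $X=XP$, the quantities $\|X-Y\|_F^2$ and $\|X-YP\|_F^2$ differ by a constant. Since $\hat X=\hat XP$, the matrix $\hat X$ minimizes $\Phi$ among such $X$. It suffices to exhibit a good competitor.

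Let $x\in\R^{j^*}$ have entries $x_i=\sigma_i-t^*$. If $j^*\le k$, put $x'=x$. Otherwise let $m=\sum_{i>k}x_i$, and put $x'_i=x_i+m/k$ for $i\le k$ and $x_i'=0$ for $i>k$. In the second case $x_{k+1}\le(s^*-m)/k$, so
$$\|x'-x\|^2\le m^2/k+m(s^*-m)/k\le(s^*)^2/k .$$
Let $X'=\sum_{i\le\min(k,j^*)}x'_i\hat u_i\hat v_i^\top$, where $\hat u_i,\hat v_i$ are singular vectors of $YP$, with $\hat v_i$ in the range of $P$. Then $\|X'\|_*=s^*$, so the penalties cancel and
\begin{align*}
\Phi(X')-\Phi(X^*)&=\tfrac12\|x'\|^2-\tfrac12\|x\|^2-\sum_ix_i'\hat\sigma_i+\sum_ix_i\sigma_i\\
&\le\Delta s^*+\tfrac12\|x'\|^2-\tfrac12\|x\|^2-\sum_i(x_i'-x_i)(x_i+t^*)=\Delta s^*+\tfrac12\|x'-x\|^2 .\qedhere
\end{align*}
\end{proof}

For an integer $k\ge1$ and $\eta,\Delta\in(0,1]$, let $\Omega$ be an $n_2\times(2k+1)$ standard Gaussian matrix, and let $d=\lceil\eta^{-1/2}\log_2(5/\Delta)\rceil$. Let $\mathcal K(k,\eta,\Delta)$ be the span of the columns of $(Y^\top Y)^j\Omega$ for $0\le j\le d+1$. This space and its image under $Y$ can be computed with $O(kd)$ products.

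\begin{lem}\label{ritz}
Let $\|Y\|_F\le1$, and let the range of $P$ contain $\mathcal K(k,\eta,\Delta)$. With probability at least $5/6$, we have $\hat\sigma_i\ge\sigma_i-\Delta$ for every $i\le k$ such that
\begin{equation}\label{gap}
(1+\eta)\min(\sigma_i-\Delta,\ \sigma_{k+1})\le\sigma_i .
\end{equation}
\end{lem}

\begin{proof}
If $k\ge n_2$, then $P=I$ almost surely. Otherwise work in a basis of right singular vectors of $Y$. Split $\Omega$ into its first $k$ rows $\Omega_1$ and the rest $\Omega_2$, and let $\Sigma_2=\mathrm{diag}(\sigma_j)_{j>k}$. By independence and the formula for the mean of an inverse Wishart matrix,
$$\mathbb E\|\Sigma_2\Omega_2\Omega_1^+\|_F^2=\|\Sigma_2\|_F^2\,\mathbb E\|\Omega_1^+\|_F^2=\|\Sigma_2\|_F^2\le1 .$$
So $\|\Sigma_2\Omega_2\Omega_1^+\|_F^2\le6$ with probability at least $5/6$. Assume this event.

Fix $i$ satisfying \eqref{gap}, and put $\alpha=\sigma_i-\Delta$ and $\beta=\sigma_i/(1+\eta)$. We may assume $\alpha>0$. Let $p(y)=y\,T_d(y/\beta^2)$, where $T_d$ is the Chebyshev polynomial. Recall that $|T_d|\le1$ on $[0,1]$, that $T_d$ increases on $[1,\infty)$, and that $T_d(1+\eta)\ge\frac12\,2^{d\sqrt\eta}\ge\sqrt6/\Delta$.

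For $c\in\R^k$ supported on the first $i$ coordinates, put $w=\Omega_2\Omega_1^+c$ and $z=p(Y^\top Y)\Omega\Omega_1^+c$. The coordinates of $z$ are $p(\sigma_j^2)c_j$ for $j\le k$ and $p(\sigma_j^2)w_j$ for $j>k$. These vectors $z$ form an $i$-dimensional subspace of the range of $P$. Consider
$$\|Yz\|^2-\alpha^2\|z\|^2=\sum_j(\sigma_j^2-\alpha^2)z_j^2 .$$
The terms with $j\le i$ contribute at least $\Delta^2\sigma_i^4\,T_d(1+\eta)^2\|c\|^2\ge6\sigma_i^4\|c\|^2$. A negative term has $j>k$ and $\sigma_j<\alpha$, so $\sigma_j\le\beta$ by \eqref{gap}. The negative terms therefore have total magnitude at most $\alpha^4\|\Sigma_2w\|^2\le6\alpha^4\|c\|^2$. Thus $\|Yz\|\ge\alpha\|z\|$ on the subspace, and $\hat\sigma_i\ge\alpha$ by the min--max principle.
\end{proof}

The lower bound will hide $X^*$ in the kernel of a singular Wishart matrix.

\begin{lem}\label{overlap}
Let $G$ be an $n\times(n-k)$ standard Gaussian matrix with $k\le n/2$. Let $W=GG^\top$, and let $\Pi$ be the projector onto $\ker W$. Suppose that an algorithm adaptively queries $Wv$ for at most $n/4$ vectors $v$, and let $Q$ be the projector onto their span. Then $\mathbb E\|\Pi Q\|_F^2\le k/3$.
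\end{lem}

\begin{proof}
Fix the algorithm's coins. We may assume that the queries $v_1,v_2,\dots$ are orthonormal. Let $V_j$ be the span of the first $j$. We claim that $W=K_j+G_jG_j^\top$, where $K_j\succeq0$ is determined by the first $j$ answers and, given those answers, $G_j$ has $n-k-j$ independent standard Gaussian columns in $V_j^\perp$.

This holds for $j=0$. For the inductive step, take a basis of $V_j^\perp$ that starts with $v_{j+1}$. Multiply $G_j$ on the right by an orthogonal matrix that depends only on its first row, so that it becomes
$$\begin{pmatrix}a&0\\ b&G_{j+1}\end{pmatrix},\qquad a>0 .$$
Here $G_{j+1}$ is standard Gaussian and independent of $(a,b)$. The new answer is $K_jv_{j+1}+(a^2,ab)$, which reveals exactly $(a,b)$. Adding the outer product of the first column to $K_j$ proves the claim.

Let $Z_j=V_j^\perp\cap\ker G_j^\top$. Given the first $j$ answers, this is a uniformly random $k$-dimensional subspace of $V_j^\perp$. Every $u\in\ker W$ satisfies $G_j^\top u=0$, so its projection onto $V_j^\perp$ lies in $Z_j$. As $v_{j+1}\in V_j^\perp$, it follows that $\|\Pi v_{j+1}\|$ is at most the length of the projection of $v_{j+1}$ onto $Z_j$. Hence $\mathbb E\|\Pi v_{j+1}\|^2\le k/(n-j)\le4k/(3n)$. Summing over the queries finishes the proof.
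\end{proof}

\begin{defn}
A critical threshold of $\tau f$ at accuracy $\eps$ is a number $t_0>0$ such that
\begin{equation}\label{crit}
t_0\in\tau\,\partial f(s_0),\qquad\text{where }s_0=\max\{\eps,\ \eps^{6/5}/t_0\}.
\end{equation}
\end{defn}

A critical threshold exists whenever $f$ is non-constant and finite at some point beyond $\eps$, because $s-\max\{\eps,\eps^{6/5}/t\}$ then changes sign along the connected curve $\Gamma$. Equation \eqref{crit} does not involve $Y$, and its root gives the number of products.

\begin{thm}\label{matvec}
There are absolute constants $c,C>0$ with the following property. Let $t_0$ be a critical threshold of $\tau f$ at accuracy $\eps$, with $\eps\le c$ and $t_0\le c$. Consider inputs with $\|Y\|_F\le1$.
\begin{enumerate}
\item[(a)] In every dimension, $C\,t_0^{-2}\log(1/(\eps t_0))$ products suffice to return $\hat X$ such that $\|\hat X-X^*\|_F\le2\eps$ with probability at least $5/6$.
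\item[(b)] Any algorithm that achieves $\|\hat X-X^*\|_F\le\eps/15$ with probability at least $2/3$ needs more than $t_0^{-2}/40$ products in the worst case. This holds even for positive semidefinite inputs of order $n=\lfloor(2t_0)^{-2}\rfloor$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Define a wide, shallow space and a narrow, deep space:
$$\mathcal K_1=\mathcal K\big(\lceil4t_0^{-2}\rceil,\ 1,\ \eps^2t_0\big),\qquad
\mathcal K_2=\mathcal K\big(\lceil s_0^2/\eps^2\rceil,\ \tfrac12\eps^{4/5},\ \eps^{4/5}t_0\big).$$
Let $P$ project onto $\mathcal K_1+\mathcal K_2$ if $s_0>\eps$, and onto $\mathcal K_1$ if $s_0=\eps$. Return $\hat X=\Hc_\tau(YP)$. When $s_0>\eps$ we have $s_0^2/\eps^2=\eps^{2/5}t_0^{-2}>1$, so each space costs $O(t_0^{-2}\log(1/(\eps t_0)))$ products.

Decreasing the singular values lowers $\theta$, and so cannot move its crossing with $\Gamma$ to the right. Hence $\|\hat X\|_*\le\|X^*\|_*$. This settles the case $\|X^*\|_*\le\eps$. Assume now that $s^*>\eps$.

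Suppose first that $t^*\ge t_0$, and use the parameters $(k,\eta,\Delta)$ of $\mathcal K_1$. Every $i\le j^*$ has $\sigma_i>t_0$. Since $\|Y\|_F\le1$, this gives $j^*\le t_0^{-2}\le k$ and $s^*\le\sum_{i\le j^*}\sigma_i^2/t_0\le1/t_0$. Also $\sigma_{k+1}\le t_0/2$, so \eqref{gap} holds for $i\le j^*$. By Lemmas~\ref{stable} and~\ref{ritz}, with probability at least $5/6$ we have $\frac12\|\hat X-X^*\|_F^2\le\Delta s^*\le\eps^2$.

Suppose next that $t^*<t_0$. Monotonicity of $\Gamma$ gives $\eps<s^*\le s_0$. Use the parameters of $\mathcal K_2$, for which $\Delta=\eps^2/s_0$. We have $\sigma_{k+1}\le t^*+s^*/k\le t_0+\Delta\le2t_0$, so $\eta\sigma_{k+1}\le\Delta$. Therefore \eqref{gap} holds for all $i\le k$. With probability at least $5/6$, the two lemmas give
$$\tfrac12\|\hat X-X^*\|_F^2\le\Delta s_0+\frac{s_0^2}{2k}\le\tfrac32\eps^2 .$$

(b) Put $k=\lceil12s_0^2/\eps^2\rceil$ and $x=s_0/k$. Since $s_0^2/\eps^2=\max\{1,\eps^{2/5}t_0^{-2}\}$, a small enough $c$ ensures that $k\le n/8$ and $n\ge t_0^{-2}/5$. With $W$ and $\Pi$ as in Lemma~\ref{overlap}, let
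$$Y=(t_0+x)\Big(I-\frac{W}{9n}\Big).$$
A product with $Y$ or $Y^\top$ is equivalent to a product with $W$.

We use two standard bounds: $\mathbb P(\|G\|_2>3\sqrt n)\le e^{-n/2}$ (\cite{davidson}, Theorem II.13), and $\mathbb E\|G^+\|_2\le e\sqrt n/k$ for $k,n-k\ge2$ (\cite{halko}, Proposition 10.2). By these and Markov's inequality, with probability at least $0.9$ all non-zero eigenvalues of $W/(9n)$ lie in $[\gamma,1]$, where $\gamma=(k/(60en))^2$. Call this event good.

By \eqref{crit}, $(s_0t_0)^5\ge\eps^6$. Using $n\le t_0^{-2}/4$, we get
$$\frac{t_0\gamma}{x}=\frac{t_0k^3}{(60en)^2s_0}\ge\frac{12^3}{(15e)^2}\cdot\frac{(s_0t_0)^5}{\eps^6}\ge1 .$$
Hence $x\le t_0\gamma\le t_0$. On the good event, $Y\succeq0$ and $\|Y\|_F\le2t_0\sqrt n\le1$. Moreover, $Y$ has the eigenvalue $t_0+x$ on $\ker W$, and its other eigenvalues are at most $(t_0+x)(1-\gamma)\le t_0$. Thus $\sum_i(\sigma_i-t_0)_+=kx=s_0$, which means $\theta(s_0)=t_0$. Since $(s_0,t_0)\in\Gamma$, Lemma~\ref{cross} gives
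$$X^*=x\Pi,\qquad\|X^*\|_F=s_0/\sqrt k\ge\eps/\sqrt{13}.$$

Suppose that an algorithm as in (b) uses at most $t_0^{-2}/40\le n/8$ products. With probability at least $0.9\cdot\frac23=0.6$, the good event occurs and $\|\hat X-X^*\|_F\le\eps/15\le\frac14\|X^*\|_F$. Let $\hat X_k$ be a best rank-$k$ approximation of $\hat X$. As $X^*$ has rank $k$, we then have $\|\hat X_k-X^*\|_F\le\frac12\|X^*\|_F$.

Let the algorithm also query a basis of the row space of $\hat X_k$, for a total of at most $n/4$ queries. The projector $Q$ onto all the queries satisfies $\hat X_k(I-Q)=0$. So with probability at least $0.6$ we have $\|\Pi(I-Q)\|_F^2\le k/4$, that is, $\|\Pi Q\|_F^2\ge3k/4$. This gives $\mathbb E\|\Pi Q\|_F^2\ge0.45k$, contradicting Lemma~\ref{overlap}.
\end{proof}

\begin{rem}
Solving \eqref{crit} gives the following counts, up to constants and one logarithmic factor, for all sufficiently small $\eps$.
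\begin{center}
\upshape
\begin{tabular}{lll}
\hline
Penalty & $t_0$ & Products\\
\hline
$f(x)=x$ or $e^x$, with $\tau\le c/3$ & between $\tau$ and $e\tau$ & $\tau^{-2}$\\
$f(x)=x^2$ & $\sqrt{2\tau}\,\eps^{3/5}$ & $\tau^{-1}\eps^{-6/5}$\\
nuclear norm ball of radius $R$ & $\eps^{6/5}/R$ & $R^2\eps^{-12/5}$\\
\hline
\end{tabular}
\end{center}
Here powers of $x$ are extended by zero to $x<0$. For $f(x)=x^p$ with fixed $p>1$ and $\tau$, the exponent of $1/\eps$ is $2(p-1)$ when $p\le6/5$ and $12(p-1)/(5p)$ when $p\ge6/5$.

At the order $n$ in part (b), the lower bound is $n/10$. At that size, reading the whole matrix with $n$ products and computing its SVD, as \cite{zhouma} do, is optimal up to a constant factor. For larger matrices, we do not determine the exact power of the logarithm in part (a).
\end{rem}

\end{document}
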